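\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\dpm}{Datalog$^\pm$}
\newcommand{\SCh}{\mathit{SCh}}
\newcommand{\QAA}{\textsf{SChQA}}
\newcommand{\QAP}{\textsf{SChQA}$^+$}
\newcommand{\chase}{\mathit{chase}}
\newcommand{\ans}{\mathit{ans}}
\newcommand{\out}{\mathit{out}}
\newcommand{\Adom}{\mathit{Adom}}
\newcommand{\MQ}{M_{\mc{Q}}}
\newcommand{\bx}{\hfill$\blacksquare$}
\newcommand{\proofof}[1]{\medskip\noindent{\bf Proof of #1:}\ }

\begin{document}
\pagestyle{plain}

\title{Query Answering under Generalized Stickiness:
A Short Correctness Proof and a Repair}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The algorithm \QAA\ of Milani and Bertossi answers conjunctive queries over
\dpm\ programs whose chase is sticky outside a set of finite positions, given
by a computable selection function. Their main theorem says that it is
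correct for every such function. We show that this is false in that
generality: no number of chase resumptions that depends only on the rules and
the query is enough. The failure needs a kind of rule variable that we call a
\emph{leak}. For programs without leaks we prove the theorem for the unchanged
algorithm. The three syntactic selection functions of their paper never give
rise to leaks. With a modified stopping test, we prove termination and
correctness for every computable selection function and every program in its
class. Both results come from one short induction along the chase, which uses
no resolution proof-schemas.
\end{abstract}

\section{Introduction}

In ontology-based data access, a query is posed to a database together with
rules that imply further facts. In \dpm\ these rules may assert the existence
of unknown values. Query answering (QA) can then be based on the \emph{chase},
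which applies the rules repeatedly and represents the unknown values by nulls.
Since the chase may be infinite, a bottom-up algorithm has to decide which
atoms to omit. One way is to omit an atom when an isomorphic one is present.
To recover the joins lost in this way, the algorithm \emph{freezes} the nulls,
i.e. treats them as constants, and \emph{resumes} its work.

\begin{example}\label{ex:intro}
Take the database $\{d(a)\}$ and the rules
\[ d(X)\rightarrow\exists U,V\; r(U,V). \qquad\qquad r(U,V)\rightarrow r(V,U). \]
The chase adds $r(\zeta_1,\zeta_2)$ and $r(\zeta_2,\zeta_1)$. The second atom
is isomorphic to the first. If it is omitted, we miss the query
$\exists U,V\,(r(U,V)\wedge r(V,U))$. Once $\zeta_1$ and $\zeta_2$ are frozen,
the two atoms are distinguished and the second is added. \bx
\end{example}

Freezing and resumption, with the number of resumptions governed by the query
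variables, were introduced by Leone et al.\ for \emph{shy}
programs~\cite{leone12,leone19}; see~\cite{baldazzi} for a version with
isomorphism checks. Milani and Bertossi~\cite{mb} adapted the technique to
extensions of the \emph{sticky} and \emph{weakly-sticky} programs of Cal\`i,
Gottlob and Pieris~\cite{cgp}. In their setting a \emph{selection function}
$\mc{S}$ picks some positions that hold finitely many values in the chase. The
class $\SCh(\mc{S})$ requires the value of any join that avoids those
positions to persist in all the atoms derived from it. Their algorithm \QAA\
freezes nulls as soon as they reach a selected position, and resumes once per
query variable. Theorem~1 of~\cite{mb} asserts that it terminates with exactly
the certain answers whenever $\mc{S}$ is computable and the program is in
$\SCh(\mc{S})$.

Our aim is a simple proof of that theorem. It cannot be proved exactly as
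stated, because it is false. We obtain the following, always for a computable
selection function $\mc{S}$ and programs in $\SCh(\mc{S})$.

\begin{itemize}
\item[(A)] \QAA\ is correct if the program has no \emph{leak}, i.e. no
variable that carries a value from an unselected position to a selected one
without a join. There are never leaks for the functions $\mc{S}^\bot$,
$\mc{S}^{\it rank}$ and $\mc{S}^\exists$, which underlie the sticky,
weakly-sticky and joint-weakly-sticky classes.
\item[(B)] After a change to its stopping test, the algorithm terminates and
is correct for all such $\mc{S}$ and all programs in $\SCh(\mc{S})$. Without
leaks, the change has no effect.
\item[(C)] Some change is necessary. For a suitable $\mc{S}$, five fixed rules
and a query with one variable require arbitrarily many resumptions as the data
grow.
\end{itemize}

The argument in~\cite{mb} takes a resolution proof-schema for the query,
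supplied by a result of~\cite{cgp}, makes minimality assumptions on it, and
analyzes its subtrees and the variables shared by their branches. The extended
version~\cite{bm} also reasons about the depth of proof-schemas. It treats a
variant of the algorithm based on homomorphism checks, about which we make no
claim.

Our proof of (A) and (B) is a single induction, modeled on the usual proof
that the chase is universal~\cite{fagin}. From~\cite{cgp,mb} we keep the
observation that sticky join values end up in the query, and
from~\cite{leone12,mb} the idea of spending one resumption on each null in the
query's image. The simplification is that we copy a chase derivation atom by
atom, and ask the copies to agree only on a set of \emph{tracked} terms. The
only result we import is that the chase gives the certain answers.

Section~\ref{sec:prel} fixes notation, and Section~\ref{sec:leaks} defines the
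program classes and leaks. Section~\ref{sec:qa} presents the algorithms with
results (A) and (B), and Section~\ref{sec:cex} presents (C). All proofs are in
Appendix~\ref{app:proofs}.

\section{Preliminaries}\label{sec:prel}

A \emph{term} is a constant, from a set $\mc{C}$, or a labeled null. An
\emph{instance} $I$ is a set of atoms over terms, and $\Adom(I)$ is the set of
terms in it. The $l$-th \emph{position} of a predicate $p$ is written $p[l]$.
A \emph{rule} $\sigma$ has a conjunction of atoms as its body and one atom as
its head. Head variables that are absent from the body are existentially
quantified, and are called $\exists$-variables. Rules and queries may contain
constants, but no nulls.

A \emph{program} $\mc{P}$ is a finite set of rules together with a finite,
null-free instance $D$. For a conjunctive query (CQ) $\mc{Q}$, we write $\MQ$
for its number of variables and $\mc{Q}(I)$ for its answers in $I$. The set
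$\ans(\mc{Q},\mc{P})$ of \emph{certain answers} contains the tuples that are
answers in every instance that includes $D$ and satisfies the rules.

A \emph{trigger} over $I$ is a pair $\tau=(\sigma,\theta)$, where the
assignment $\theta$ maps the body of $\sigma$ into $I$. For each
$\exists$-variable $Z$ of $\sigma$ we reserve a separate null
$\zeta_{\tau,Z}$, which $\tau$ \emph{invents}. The \emph{output} $\out(\tau)$
is the head of $\sigma$ instantiated with $\theta$ and these nulls. Applying
$\tau$ means adding its output.

We use the chase defined in~\cite[Appendix~B]{mb}, also known as the oblivious
chase. It starts from $D$ and applies every trigger that arises exactly once,
in a fair order. Its result is $\chase(\mc{P})$. It is well known that
$\ans(\mc{Q},\mc{P})$ is the set of null-free tuples in
$\mc{Q}(\chase(\mc{P}))$~\cite{fagin,cgk}. The output of a chase step is
\emph{derived from} the instantiated body atoms of that step, and we close
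this relation under transitivity.

\section{Selection Functions, Stickiness and Leaks}\label{sec:leaks}

A position is \emph{finite} for $\mc{P}$ if finitely many terms occupy it in
$\chase(\mc{P})$. A \emph{selection function} $\mc{S}$ assigns to each program
$\mc{P}$, rules and data included, a set $\mc{S}(\mc{P})$ of finite positions.
We call these positions \emph{selected}. A variable is \emph{repeated} in a
rule if it has two or more occurrences in the body.

\begin{definition}[\cite{mb}]\em
A program $\mc{P}$ is in $\SCh(\mc{S})$ if the following holds for every
trigger $\tau=(\sigma,\theta)$ of its chase. If $X$ is repeated in $\sigma$
and has no body occurrence at a selected position, then $\theta(X)$ occurs in
$\out(\tau)$ and in every atom derived from $\out(\tau)$. \bx
\end{definition}

This definition says nothing about variables that are not repeated. Some of
them matter for QA.

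\begin{definition}\em
A variable of a rule is a \emph{leak} if it occurs exactly once in the body,
that occurrence is at an unselected position, and it occurs at a selected
position in the head. \bx
\end{definition}

Three syntactic choices of positions are studied in~\cite{mb}.
\begin{itemize}
\item $\mc{S}^\bot$ selects no position.
\item $\mc{S}^{\it rank}$ selects the positions of finite rank in the
dependency graph~\cite{fagin}. This graph has an edge from each body position
of a variable to each of its head positions, as well as special edges into the
positions of $\exists$-variables. The rank of a position is the supremum of
the number of special edges on a path to it.
\item $\mc{S}^\exists$ selects the positions outside all the target sets
$T(Z)$ with $Z$ on a cycle of the existential dependency graph~\cite{kr}. Here
$T(Z)$ is the least set that contains the positions of $Z$, and contains the
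head positions of a body variable whenever it contains all its body positions.
\end{itemize}

\begin{proposition}\label{pr:noleak}\em
No program has a leak with respect to the positions selected by $\mc{S}^\bot$,
$\mc{S}^{\it rank}$ or $\mc{S}^\exists$.\footnote{The proposition does not say
that these positions are finite. Finiteness is a hypothesis of our theorems,
as it is of Theorem~1 in~\cite{mb}, and it refers to the chase defined above.
For instance, in that chase $r(X,Y)\rightarrow\exists Z\,r(X,Z)$ can put
infinitely many nulls in the finite-rank position $r[2]$.} \bx
\end{proposition}

\section{The Query Answering Algorithm and its Correctness}\label{sec:qa}

The algorithm maintains an instance $I$ and a growing set of \emph{frozen}
terms, initially $\mc{C}$. Two atoms are \emph{isomorphic} if one is mapped to
the other by a permutation of the terms that fixes every currently frozen
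term. A trigger over $I$ is \emph{applicable} if the algorithm has not applied
it before and its output is not isomorphic to an atom of $I$. We group the
steps of~\cite[Algorithm~1]{mb} into \emph{phases}, so that phase $k$ follows
the $k$-th resumption.

\medskip
\noindent\fbox{\parbox{0.97\textwidth}{
{\bf Input:} a computable selection function $\mc{S}$, a program
$\mc{P}\in\SCh(\mc{S})$, a CQ $\mc{Q}$.

\smallskip
{\bf Step 1:} Set $I:=D$ and $k:=0$.

\smallskip
{\bf Step 2 (phase $k$):} While some trigger is applicable, apply one, and
freeze the nulls at the selected positions of its output.

\smallskip
{\bf Step 3:} If the stopping test holds, return the tuples of $\mc{Q}(I)$
that contain no nulls, frozen or not. Otherwise freeze all of $\Adom(I)$,
increase $k$ by one, and go to Step~2.}}
\medskip

In~\cite{mb} the trigger that became applicable first is chosen. Our results
hold for every order. We write $I_k$ for the instance at the end of phase $k$
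if the run is continued that far, and put $I_{-1}=D$. The set of terms frozen
at the \emph{end} of phase $k$ is $F_k$. The set frozen at its \emph{start} is
\[ O_k=\mc{C}\cup\Adom(I_{k-1}), \qquad\text{so that}\qquad
   O_k\subseteq F_k\subseteq O_{k+1}. \]
The original algorithm and its repair differ only in the stopping test:
\begin{itemize}
\item \QAA\ stops when $k=\MQ$.
\item \QAP\ stops when $k\ge\MQ$ and every trigger over $I_k$ binds its leaks
only to terms in $O_{k-\MQ}$.
\end{itemize}

\begin{theorem}\label{th:main}\em
Let $\mc{S}$ be a computable selection function, $\mc{P}\in\SCh(\mc{S})$, and
$\mc{Q}$ a CQ. Then \QAP\ terminates and returns $\ans(\mc{Q},\mc{P})$. If
$\mc{P}$ has no leak with respect to $\mc{S}(\mc{P})$, so does \QAA. \bx
\end{theorem}

The theorem rests on two lemmas, both for an arbitrary selection function. The
first collects what a phase achieves.

\begin{lemma}\label{lm:phase}\em
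Every phase $k$ ends, and $I_k\subseteq\chase(\mc{P})$. Moreover:
\begin{itemize}
\item[(a)] Every term at a selected position of $I_k$ is in $F_k$.
\item[(b)] For every trigger $\tau$ over $I_k$ there is a permutation $\pi$ of
the terms that fixes $F_k$ pointwise and satisfies $\pi(\out(\tau))\in I_k$.
\bx
\end{itemize}
\end{lemma}

\begin{lemma}\label{lm:copy}\em
Let $\mc{P}\in\SCh(\mc{S})$ and $j\ge0$. If every trigger over $I_{j+\MQ}$
binds its leaks only to terms in $O_j$, then
$\ans(\mc{Q},\mc{P})\subseteq\mc{Q}(I_{j+\MQ})$. \bx
\end{lemma}

The idea behind Lemma~\ref{lm:copy} is to replay the derivation of an answer
inside the algorithm's instance. Lemma~\ref{lm:phase}(b) lets us imitate each
step, but may rename the terms that are not frozen. This is harmless as long
as the values used in joins have frozen images. Without leaks, a null used in
a join is either invented at a selected position or is a value of a query
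variable. In the first case its image is frozen at once. In the second, one
resumption freezes its image, and this happens at most $\MQ$ times.

\begin{corollary}\label{co:ptime}\em
Under the hypotheses of Theorem~\ref{th:main}, \QAA\ is correct whenever
$\mc{S}(\mc{P})$ is the set of positions given by $\mc{S}^\bot$,
$\mc{S}^{\it rank}$ or $\mc{S}^\exists$. For fixed rules and query, and with
$\mc{S}(\mc{P})$ given, its running time is polynomial in $|D|$ and the number
of terms at selected positions of the chase. \bx
\end{corollary}

\section{Leaks and the Number of Resumptions}\label{sec:cex}

The swapping rule of Example~\ref{ex:intro} costs one resumption. With a leak,
a program in $\SCh(\mc{S})$ can incur this cost at every level of a tree.

\begin{example}\label{ex:tree}
For $n\ge1$, let $\mc{P}_n$ have the database
\[ D_n=\{p(0,a,a),\ \mathit{next}(0,1),\ \ldots,\ \mathit{next}(n-1,n),\
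   \mathit{last}(n)\} \]
and the rules
\[
\begin{array}{lrcl}
\sigma_1:\ & p(N,U,V) &\rightarrow& p(N,V,U).\\
\sigma_2: & p(N,X,Y),\ \mathit{next}(N,N') &\rightarrow&
            \exists U,V\; e(N',X,U,V).\\
\sigma_3: & e(N,X,U,V) &\rightarrow& p(N,U,V).\\
\sigma_4: & p(N,Z,X),\ p(N,Y,Z),\ \mathit{last}(N) &\rightarrow& c(Z,Z).\\
\sigma_5: & c(V,Z),\ e(N,X,U,V) &\rightarrow& c(X,Z).
\end{array}
\]
Let $\mc{S}$ return $\{\mathit{next}[1],\mathit{last}[1],c[1]\}$ on the
programs $\mc{P}_n$, and $\emptyset$ on all others. The only leak is $X$ in
$\sigma_5$. The query is $\mc{Q}\!:\exists Z\;c(a,Z)$, so $\MQ=1$.

For $n=2$, the phases add the following atoms.
\[
\begin{array}{ll}
\text{Phase 0: } & e(1,a,\zeta_1,\zeta_2),\ p(1,\zeta_1,\zeta_2),\
   e(2,\zeta_1,\zeta_3,\zeta_4),\ p(2,\zeta_3,\zeta_4).\\[1mm]
\text{Phase 1: } & p(1,\zeta_2,\zeta_1),\ p(2,\zeta_4,\zeta_3),\
   c(\zeta_3,\zeta_3),\ c(\zeta_4,\zeta_4),\ c(\zeta_1,\zeta_4),\\
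 & e(2,\zeta_2,\zeta_5,\zeta_6),\ p(2,\zeta_5,\zeta_6).\\[1mm]
\text{Phase 2: } & p(2,\zeta_6,\zeta_5),\ c(\zeta_5,\zeta_5),\
   c(\zeta_6,\zeta_6),\ c(\zeta_2,\zeta_6),\ c(a,\zeta_6).
\end{array}
\]
\QAA\ stops after phase~1 and wrongly reports that $\mc{Q}$ is not entailed.
\QAP\ continues, because a trigger binds the leak to $\zeta_1\notin O_0$. It
stops after phase~2, with the right answer. \bx
\end{example}

\begin{theorem}\label{th:cex}\em
In Example~\ref{ex:tree}, $\mc{S}$ is a computable selection function. For
every $n\ge1$, the program $\mc{P}_n$ is in $\SCh(\mc{S})$ and entails
$\mc{Q}$, but $I_k\not\models\mc{Q}$ for all $k<n$, in whatever order the
triggers are applied. \bx
\end{theorem}

So Theorem~1 of~\cite{mb} fails on $\mc{P}_2$, and replacing $\MQ$ by a larger
function of the rules and the query does not save it. The earlier proof spends
no resumptions on values joined at selected positions, expecting them to be
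frozen in time. Here, however, $\zeta_2$ reaches $c[1]$ only after the join on
$Z$ in $\sigma_4$. That join needs $\zeta_6$, which is not even invented until
a resumption has frozen $\zeta_2$.

\section{Conclusion and Future Research}

One induction shows that \QAA\ is correct on the leak-free programs of
$\SCh(\mc{S})$, and that \QAP\ is correct on the whole class, for every
computable selection function $\mc{S}$. With leaks, the number of resumptions
must in general depend on the data, and we prove no polynomial time bound for
\QAP. It would be interesting to obtain such a bound, perhaps for a variant
that freezes fewer nulls, when the selected positions hold polynomially many
values. The magic-sets results of~\cite{mb} are neither used nor examined
here.

\appendix
\section{Proofs}\label{app:proofs}

\proofof{Proposition~\ref{pr:noleak}}
For $\mc{S}^\bot$ there is nothing to show. Let $X$ occur exactly once in a
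body, at an unselected position $\rho$, and at position $\rho'$ in the head.
For $\mc{S}^{\it rank}$, the edge from $\rho$ to $\rho'$ passes the infinite
rank on to $\rho'$. For $\mc{S}^\exists$, we have $\rho\in T(Z)$ for some $Z$
on a cycle, and hence $\rho'\in T(Z)$. In both cases $\rho'$ is unselected.
\bx

\proofof{Lemma~\ref{lm:phase}}
The algorithm only applies triggers, so its instance stays inside
$\chase(\mc{P})$. Let $W$ consist of $\Adom(I_{k-1})$, the constants in the
rules, and the terms at selected positions of the chase. By induction on $k$,
$W$ is finite. Throughout phase $k$, every frozen term that occurs in $I$
belongs to $W$. So two atoms added in this phase cannot differ just by a
renaming of nulls outside $W$, or the later one would have been omitted. With
$r$ predicates of arity at most $w$, the phase therefore adds at most
$r(|W|+w)^w$ atoms.

Claim (a) holds by the freezing in Step~2. For (b), $\tau$ is not applicable
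at the end of the phase. Either it has been applied, and we take the identity
for $\pi$, or its output is isomorphic to an atom of $I_k$. \bx

\proofof{Lemma~\ref{lm:copy}}
Call the terms in $O_j$ \emph{old} and all others \emph{new}. Fix a certain
answer and an assignment $h$ that witnesses it in the chase. Let $H$ be the
set of atoms of $\mc{Q}$ instantiated by $h$.

For each atom of $H$ outside $I_{j-1}$, choose the first chase step that
produces it, and continue in the same way with the body atoms of that step.
List the finitely many chosen triggers in chase order. Each of their outputs
is in $H$, or has an atom of $H$ derived from it. No output is in $I_{j-1}$,
so the algorithm applied none of these triggers before phase $j$, and the
nulls they invent are new.

Call a term \emph{tracked} if it is old, or is a value of $h$, or is a null
placed at a selected position by the trigger that invents it.

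We go through the list, maintaining a counter $k$ and a partial map $g$ from
terms to $F_k$ that fixes the old terms. Each atom $p(t_1,\ldots,t_m)$ that is
in $I_{j-1}$, or is an output already processed, will have a \emph{copy}
$p(t_1^*,\ldots,t_m^*)\in I_k$ such that, for every $l$:
\begin{itemize}
\item[(i)] if $t_l$ is tracked, then $t_l^*=g(t_l)$;
\item[(ii)] if $p[l]$ is selected, then $t_l$ is tracked;
\item[(iii)] if $t_l$ is new, then $t_l^*$ is new.
\end{itemize}
Initially $k=j$, $g$ is the identity on $O_j$, and each atom of $I_{j-1}$ is
its own copy. Increasing $k$ preserves the invariant. We will increase it, by
one, only at triggers that invent a value of $h$. Thus $k\le j+\MQ$
throughout.

Let $\tau=(\sigma,\theta)$ be the next trigger. Its body atoms already have
copies.

\smallskip\noindent\emph{The copies join.}
If $X$ is repeated in $\sigma$, then $\theta(X)$ is tracked. Indeed, if $X$
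has a body occurrence at a selected position, this is (ii). If not, stickiness
puts $\theta(X)$ in an atom of $H$, so it is a constant or a value of $h$. By
(i), the copies of the body atoms therefore agree on all repeated variables
and retain the constants of the body. So they define a trigger
$\tau^*=(\sigma,\eta)$ over $I_k$, and for every body variable $X$,
\begin{equation}\label{eq:eta}
\theta(X)\text{ tracked}\ \Rightarrow\ \eta(X)=g(\theta(X)),\qquad
\theta(X)\text{ new}\ \Rightarrow\ \eta(X)\text{ new}.
\end{equation}
Take $\pi$ for $\tau^*$ from Lemma~\ref{lm:phase}(b), and let
$\pi(\out(\tau^*))\in I_k$ be the copy of $\out(\tau)$. We check the three
conditions, leaving (i) for last.

\smallskip\noindent\emph{Condition} (ii).
Constants, and nulls invented at a selected position, are tracked by
definition. Suppose a body variable $X$ is at a selected position of the head.
If $X$ is repeated, or is at a selected position of the body, we already know
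that $\theta(X)$ is tracked. Otherwise $X$ is a leak. Then $\eta(X)$ is old by
hypothesis, so $\theta(X)$ is old by~(\ref{eq:eta}).

\smallskip\noindent\emph{Condition} (iii).
The permutation $\pi$ fixes the old terms, so it maps new terms to new terms.
In view of~(\ref{eq:eta}), it is enough to see that the nulls invented by
$\tau^*$ are new. If one were old, $\tau^*$ would have been applied before
phase $j$, and $\eta$ would take only old values. Then~(\ref{eq:eta}) would
give $\theta=\eta$, and so $\out(\tau)\in I_{j-1}$, which is false.

\smallskip\noindent\emph{Condition} (i).
At constants and body variables it follows from~(\ref{eq:eta}), because $\pi$
fixes $F_k$. The nulls invented by $\tau$ are new and occur in no earlier
output, so $g$ is not yet defined on them. For each tracked one, put
$g(\zeta_{\tau,Z})=\pi(\zeta_{\tau^*,Z})$. It remains to make sure that these
terms are frozen. If $Z$ is at a selected position, this is
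Lemma~\ref{lm:phase}(a). Any other tracked $\zeta_{\tau,Z}$ is a value of $h$.
If there is one, we increase $k$ by one, after which all the terms of the copy
are in $F_k$.

\smallskip
At the end of the list every atom of $H$ has a copy, and all the terms of $H$
are tracked. By (i), $g(H)\subseteq I_k\subseteq I_{j+\MQ}$. As $g$ fixes the
constants, $g\circ h$ witnesses the same answer in $I_{j+\MQ}$. \bx

\medskip\noindent
Condition (iii) serves only to handle leaks. For a program without leaks one
can take $j=0$ and delete (iii) together with its verification.

\proofof{Theorem~\ref{th:main}}
By Lemma~\ref{lm:phase}, each phase ends and only certain answers are
returned. If \QAP\ stops after phase $k$, then Lemma~\ref{lm:copy} with
$j=k-\MQ$ shows that all certain answers are returned.

To see that it stops, let $L$ be the set of terms to which leaks are bound by
triggers over $I_0,I_1,\ldots$ Each term of $L$ is at a selected position in
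the output of such a trigger, and this output is in the chase. So $L$ is
finite, and hence $L\subseteq O_j$ for some $j$. The stopping test then holds
at $k=j+\MQ$, if not earlier.

Without leaks the test of \QAP\ first holds at $k=\MQ$, so the two algorithms
coincide. \bx

\proofof{Corollary~\ref{co:ptime}}
Correctness follows from Proposition~\ref{pr:noleak} and
Theorem~\ref{th:main}. The count in the proof of Lemma~\ref{lm:phase} bounds
$|I_k|$ polynomially in $|I_{k-1}|$ and the number of terms at selected
positions. There are $\MQ+1$ phases, and both finding an applicable trigger
and evaluating $\mc{Q}$ take polynomial time in $|I|$. \bx

\proofof{Theorem~\ref{th:cex}}
The rules $\sigma_1,\sigma_2,\sigma_3$ build a complete binary tree of depth
$n$ with root $a$. A node $x$ at depth $i-1<n$ is the second argument of
exactly one $p$-atom, and so receives exactly one left child $u$ and one right
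child $v$. They come with the atoms $e(i,x,u,v)$ and $p(i,u,v)$, and with the
\emph{swapped atom} $p(i,v,u)$. Rules $\sigma_4$ and $\sigma_5$ produce
$c(x,z)$ exactly when $z$ is the rightmost leaf of the subtree rooted at $x$.
Thus $\mc{P}_n$ entails $\mc{Q}$. Its chase is finite, so $\mc{S}$ is a
selection function, and it is clearly computable.

The repeated variables are $N$ in $\sigma_2$ and $\sigma_4$, $V$ in
$\sigma_5$, and $Z$ in $\sigma_4$. All but the last have a body occurrence at
a selected position. The value of $Z$ goes to $c[2]$ and stays there under
$\sigma_5$, the only rule with $c$ in its body. Hence
$\mc{P}_n\in\SCh(\mc{S})$.

We claim that a swapped atom is never added in the phase in which its nulls
are invented. Suppose otherwise, and let $p(i,v,u)$ be the first exception in
the run. When it is added, $p(i,u,v)$ is present, so some $x\in\{u,v\}$ must
be frozen. Since $x$ was invented in the current phase, it was frozen at a
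selected position, that is, in an atom $c(x,z)$. The derivation of this atom
passes through $c(z,z)$, for which $\sigma_4$ needs the swapped atom of the
leaf $z$ and its sibling. But $z$ is $x$ or a descendant of $x$, so it too was
invented in the current phase. Its swapped atom is an earlier exception, a
contradiction.

Let $a,v_1,\ldots,v_n$ be the rightmost branch. For $1\le i<n$, the node
$v_{i+1}$ is invented from the swapped atom of $v_i$. By the claim and
induction on $i$, the swapped atom of $v_i$ is not added before phase $i$. The
only atom that can witness $\mc{Q}$ is $c(a,v_n)$, and its derivation needs
the swapped atom of $v_n$. So $I_k\not\models\mc{Q}$ for $k<n$. \bx

\end{document}
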